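# The Optimal Algorithm for FLIX under Any Fixed Participation Schedule: Exact Minimax Error for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLIX (Gasanov et al., 2022) is a formulation of personalized federated learning designed to fit a communication budget. Its authors left open which algorithm uses that budget best. We answer this question for smooth, strongly convex losses with known client-specific constants and unlimited local computation. The budget can be any fixed schedule of downloads and uploads, including partial participation and delays. We attach to each schedule the value Γ of an explicit semidefinite program. A method that sends one vector per upload divides the distance to the solution by √Γ. In high dimension $d$, no protocol improves this worst-case guarantee by any fixed factor, even with arbitrary messages of $e^{cd}$ bits for a small $c>0$. If the schedule opens with a full round and no client carries more than half of the total curvature weight, a variant that does not know the schedule attains the optimal exponent up to an absolute constant, with a prefactor √κ, where κ is the condition number. For equal weights, round robin has the best asymptotic rate per upload among all fixed schedules.

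## 1 INTRODUCTION

Clients in federated learning rarely communicate on equal terms. Some are always online, some connect once a day, and some answer long after they were asked. Gasanov et al. (2022) proposed to absorb communication limits into the objective. Client $i$ first computes the minimizer $x_i$ of its own loss $f_i$. The clients then solve

$$\min_{x\in\mathbb R^d}\ \tilde f(x):=\frac1n\sum_{i=1}^n f_i\big(\alpha_ix+(1-\alpha_i)x_i\big),\tag{FLIX}$$

and client $i$ deploys $T_i(x)=\alpha_ix+(1-\alpha_i)x_i$. The choice $\alpha_i\equiv1$ gives ordinary empirical risk minimization.

That work bounds the number of synchronous rounds used by gradient descent and by two compressed variants, and it poses the optimal algorithm as an open problem. A count of rounds cannot describe clients with different resources, although FLIX gives each of them its own $\alpha_i$. We therefore ask:

> *Given who communicates and when, how accurately can FLIX be solved, and by which algorithm?*

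### 1.1 Key properties of our solution

Throughout, the losses are smooth and strongly convex with known constants, and local computation is free. The schedule is fixed first and the worst case is then taken over the losses. Our main object is the *capacity* Γ of a schedule.

- **It gives the exact minimax error.** In high dimension, the best achievable relative error is $\Gamma^{-1/2}$ (Theorem 1). The lower bound covers randomized protocols with arbitrary messages of subexponential length. The upper bound uses one proximal step and one vector per upload.
- **It can be approached without knowing the schedule.** Suppose that the schedule opens with a full round and that no client carries more than half of the total weight $\sum_i\alpha_i^2(L_i-\mu_i)$. Then a scalar recursion, driven by past arrivals only, attains the optimal exponent up to an absolute constant, with a prefactor $\sqrt\kappa$ (Theorem 2).
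- **It prices personalization client by client.** Under the same two conditions, one equation determines up to constants what individual upload budgets can achieve (Corollary 1).
- **It compares schedules.** For equal weights, round robin is asymptotically optimal among fixed schedules. For large $n$ and κ it needs about $\sqrt3$ times fewer uploads than the best synchronous protocol (Theorems 3 and 4).

### 1.2 Related work

Yi et al. (2023) solve FLIX in $O(\sqrt{\max_iL_i/\mu_i}\log(1/\epsilon))$ expected rounds with full participation. Hanzely et al. (2020) give optimal methods, up to constants and under a span assumption, for a penalty formulation of personalization. Yu et al. (2025) relate the communication cost of that formulation to its statistical accuracy.

Arjevani and Shamir (2015) prove round lower bounds under a structural restriction on local computation. Woodworth and Srebro (2016) show that deterministic methods need $\Omega(n\sqrt\kappa\log(1/\epsilon))$ gradient or proximal queries to the components of a finite sum. They also show that random sampling does better when the losses are chosen *before* the samples. Our lower bound does not apply to that order of quantifiers. Convergence under irregular participation or delays is studied by Mishchenko et al. (2018), Gu et al. (2021) and Gürbüzbalaban et al. (2026). These works do not determine the minimax error of an individual schedule.

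Exact minimax errors are known for a single gradient oracle (Drori and Taylor, 2022; Taylor and Drori, 2023) and a single fixed-point oracle (Park and Ryu, 2022). We follow this line, which began with Drori and Teboulle (2014), in reading an algorithm and a hard instance from the two sides of a semidefinite program.

Our client step is the Peaceman–Rachford reflection (Lions and Mercier, 1979), also used in FedSplit (Pathak and Wainwright, 2020). Assigning energy to messages in transit is the wave-variable idea of Anderson and Spong (1989). Our lower bound uses the idea behind pointer chasing (Nisan and Wigderson, 1993). Like Feldman (2016), it packs exponentially many nearly orthogonal directions into one convex function.

## 2 THE CAPACITY OF A SCHEDULE

Let $n\ge2$, $\alpha_i\in(0,1]$ and $0<\mu_i<L_i$. We call losses *admissible* if each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex. Define

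$$\mu=\frac1n\sum_i\alpha_i^2\mu_i,\quad L=\frac1n\sum_i\alpha_i^2L_i,\quad \kappa=\frac L\mu,\quad \Delta_i=\frac{\alpha_i^2(L_i-\mu_i)}n,\quad W=\sum_i\Delta_i=L-\mu .$$

We call $\Delta_i$ the *weight* of client $i$. The weights are *balanced* if $\max_i\Delta_i\le W/2$.

We place the origin at the initial model $x^0$. Moving the strong convexity out of each summand gives

$$\tilde f(x)=\frac\mu2\|x\|^2+\sum_ih_i(x),\qquad h_i(x)=\frac1nf_i(T_i(x))-\frac{\alpha_i^2\mu_i}{2n}\|x\|^2,$$

where $h_i$ is convex and $\Delta_i$-smooth. Let $x_*$ be the minimizer of $\tilde f$.

**Schedules and protocols.** Time has slots $1,\dots,N$. A *job* is a triple $e=(i_e,s_e,t_e)$ with $1\le s_e\le t_e\le N$. It is *running* in slots $s_e,\dots,t_e$. A *schedule* $\mathcal S$ is a set of jobs in which no client runs two jobs at once.

In job $e$, client $i_e$ reads all messages delivered before slot $s_e$. It then sends a message, which is delivered at the end of slot $t_e$. A *protocol* may choose this message as any measurable function of the client's loss, the messages read and random coins. The server outputs $\hat x$ as a function of all messages and the coins. Synchronous rounds correspond to the jobs $(i,t,t)$ for all $i$ and $t$.

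**The program.** For $g\in\mathbb R^n$ and $\lambda\in\mathbb R^n_+$, define

$$X(g)=-\frac1\mu\sum_ig_i,\qquad q_i(g)=\frac{g_i^2}{\Delta_i}-g_iX(g),\qquad Q_\lambda=X^2+\sum_i\lambda_iq_i .$$

We apply quadratic forms to tuples of vectors by reading products as inner products. This preserves the semidefinite order $\succeq$.

A *plan* assigns to each job $e$ a number $\delta_e\ge0$ and a quadratic form $B_e$ in the two variables $(g_{i_e},X)$. Let $\lambda_i^t$ be the sum of $\delta_e$ over the jobs of client $i$ with $t_e\le t$, so that $\lambda^0=0$. The plan *has value* $G$ if

$$B_e\succeq0\quad\text{and}\quad B_e+\delta_eq_{i_e}\succeq0\qquad\text{for all }e,\tag{1}$$

$$Q_{\lambda^{t-1}}\succeq\sum_{e\text{ running in slot }t}B_e\qquad\text{for }1\le t\le N,\tag{2}$$

$$Q_{\lambda^N}\succeq G\,X^2.\tag{3}$$

The *capacity* $\Gamma(\mathcal S)$ is the supremum of the values of all plans. It is the value of a semidefinite program whose size does not depend on $d$.

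### 2.1 Motivation 1: from co-coercivity to capacity

The server is looking for the tuple $g_*=(\nabla h_i(x_*))_{i\le n}$, because $x_*=X(g_*)$. By co-coercivity, every gradient reported by client $i$ gives a quadratic inequality on $g_*$ with quadratic part $q_i$. Adding these inequalities with weights $\delta_e$ to the initial distance bound confines $g_*$ to a region of shape $Q_\lambda$. Conditions (1) and (2) keep this region convex, and (3) measures its width in the direction of interest. When clients speak one at a time, the conditions become scalar.

**Proposition 1.** *Let*

$$\Phi(\lambda)=1+\frac14\left(\frac{(L+\mu)^2}{\sum_i\Delta_i/\lambda_i}-\sum_i\Delta_i\lambda_i\right),$$

*where the inner fraction is $0$ if some $\lambda_i=0$.*

*(a) $Q_\lambda\succeq GX^2$ if and only if $\Phi(\lambda)\ge G$.*

*(b) Suppose that the jobs are $(i_t,t,t)$ for $t=1,\dots,N$. Then Γ is the maximum of $\Phi(\lambda^N)$ over sequences $0=\lambda^0\le\dots\le\lambda^N$ in which step $t$ changes only coordinate $i_t$ and $\Phi(\lambda^t)\ge0$ for all $t$.*

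Thus a client may raise its coordinate whenever it speaks, as long as the weighted arithmetic and harmonic means of λ stay close. All proofs are in the appendix.

### 2.2 Motivation 2: from hard instances to capacity

Classical lower bounds split the space into layers that are discovered one at a time. The following notion adapts this idea to a schedule.

A *chain* consists of a Euclidean space $E=E_1\oplus\dots\oplus E_{N+1}$, a tuple $g\in E^n$, and a subspace $F_e$ for each job, such that

$$\bigoplus_{t<s_e}E_t\ \subseteq\ F_e\ \subseteq\ \bigoplus_{t\le t_e}E_t\qquad\text{and}\qquad q_{i_e}\big(\Pi_{F_e^\perp}\,g\big)\le0.\tag{4}$$

Here Π denotes orthogonal projection, applied to each entry of $g$. Informally, $F_e$ is what the client can know during job $e$, and the last layer $E_{N+1}$ is never discovered.

**Proposition 2.** *The capacity is finite and is attained by a plan. For every $G>\Gamma$ there is a chain with $\|X(g)\|^2<G$ and $\|\Pi_{E_{N+1}}X(g)\|=1$.*

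## 3 THEORY AND ALGORITHMS

Fix a plan and ignore its jobs with $\delta_e=0$. For a remaining job $e$ of client $i$, put $Y_i=X-g_i/\Delta_i$ and write $B_e=aY_i^2+2a'Y_ig_i+a''g_i^2$. Lemma 1 in the appendix shows that $a,a''>0$. Set

$$\eta_e=\sqrt{a''/a},\qquad \rho_e=\frac{\delta_e}{4\eta_e},\qquad \ell_e^\pm(g)=Y_i(g)\pm\eta_eg_i .$$

> **Algorithm 1.** The server keeps a quadratic form $P$ on $\mathbb R^n$ and an estimate $\hat g\in(\mathbb R^d)^n$. Initially $P=X^2$ and $\hat g=0$.
>
> 1. When job $e$ starts, the server sends $z_e=\ell_e^+(\hat g)$ to client $i=i_e$ and sets $P\leftarrow P-\rho_e(\ell_e^+)^2$.
> 2. The client computes $u_e=\arg\min_u\big\{\tfrac12\|u-z_e\|^2+(\eta_e-1/\Delta_i)h_i(u)\big\}$ and uploads $w_e=z_e-2\eta_e\nabla h_i(u_e)$.
> 3. When $w_e$ arrives, the server replaces $\hat g$ by the least-norm minimizer of $g\mapsto P(g-\hat g)+\rho_e\|\ell_e^-(g)-w_e\|^2$. It then sets $P\leftarrow P+\rho_e(\ell_e^-)^2$.
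>
> The output is $\hat x=X(\hat g)$.

The problem in step 2 is strongly convex even when $\eta_e<1/\Delta_i$, because $h_i$ is $\Delta_i$-smooth.

**Theorem 1.** *Fix the parameters $(\alpha_i,L_i,\mu_i)_{i\le n}$ and a schedule of capacity Γ. Let $\epsilon\in(0,1)$.*

*(i) In every dimension and for all admissible losses, Algorithm 1 with an optimal plan satisfies*

$$\|\hat x-x_*\|\le\Gamma^{-1/2}\,\|x^0-x_*\| .$$

*(ii) There are $c,R,d_0>0$, depending only on ε, the parameters and the schedule, with the following property. Let $d\ge d_0$ and $D>0$, and take any protocol whose messages have $b\le e^{cd}$ bits. Then there are admissible losses with $\|x^0-x_*\|\le D$ and $\max_i\|x^0-x_i\|\le RD$ on which, with probability at least $1-\epsilon$,*

$$\|\hat x-x_*\|\ge(1-\epsilon)\,\Gamma^{-1/2}D .$$

*(iii) On admissible losses that obey the two distance bounds in (ii), the uploads of Algorithm 1 can be rounded to $O(d)$ bits each, with error at most $(1+\epsilon)\Gamma^{-1/2}D$.*

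Parts (ii) and (iii) concern the same protocols and the same losses. We therefore call $\operatorname{Err}(\mathcal S)=\Gamma(\mathcal S)^{-1/2}$ the minimax relative error of the schedule. Two observations follow for FLIX.

- **Deployed models.** The weighted average of the local models used by Gasanov et al. (2022) has objective gap at most $LV/2$, where $V$ is the weighted variance of the $x_i$. Started there, Algorithm 1 gives $\|T_i(\hat x)-T_i(x_*)\|\le\alpha_i\sqrt{\kappa V/\Gamma}$. We claim exactness in terms of $D$ only.
- **Only ratios of the $\alpha_i$ affect the rate.** Scaling all $\alpha_i$ by one factor scales μ and all $\Delta_i$ together, which leaves Γ unchanged.

### 3.1 Unknown schedules

An optimal plan depends on future arrivals, so we now give a plan that does not. Assume that the schedule *opens with a full round*, meaning that it contains $(i,1,1)$ for every $i$.

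For $2\le t\le N+1$, let $p_i(t)$ be the starting slot of the last job of client $i$ delivered before slot $t$. Put $\theta_1=0$, and let $\theta_t\ge\theta_{t-1}$ solve

$$\sum_i\Delta_i\sinh^2\big(\theta_t-\theta_{p_i(t)}\big)=\frac\mu8.\tag{5}$$

The server can compute $\theta_t$ when slot $t$ begins.

**Theorem 2.** *Suppose that the schedule opens with a full round. There is a plan in which $(\delta_e,B_e)$ depends only on the client $i_e$ and on deliveries before slot $s_e$, and for which Algorithm 1 satisfies*

$$\|\hat x-x_*\|\le\sqrt\kappa\,e^{-\theta_{N+1}}\|x^0-x_*\| .$$

*If the weights are balanced, then $\operatorname{Err}(\mathcal S)\ge e^{-C\theta_{N+1}}$ for an absolute constant $C$.*

The proof gives $C=768$, which we have not optimized. With balanced weights, one algorithm thus has relative error at most $\sqrt\kappa\operatorname{Err}(\mathcal S)^{1/C}$ on all such schedules. It needs no bound on delays or absences.

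### 3.2 Individual budgets

**Corollary 1.** *Let the weights be balanced, let $K_1,\dots,K_n$ be positive integers, and let $\Theta>0$ solve*

$$\sum_i\alpha_i^2(L_i-\mu_i)\sinh^2(\Theta/K_i)=\frac18\sum_i\alpha_i^2\mu_i .$$

*Among schedules that open with a full round and give client $i$ at most $K_i$ jobs,*

$$e^{-96\,\Theta}\le\inf_{\mathcal S}\operatorname{Err}(\mathcal S)\le\sqrt\kappa\,e^{-\Theta}.$$

When $\Theta\le\min_iK_i$, we have up to absolute constants

$$\Theta^2\asymp\frac{\sum_i\alpha_i^2\mu_i}{\sum_i\alpha_i^2(L_i-\mu_i)/K_i^2}.$$

This suggests two rules for that regime.

- **Rare clients should personalize more.** Client $i$ enters the denominator through $\alpha_i/K_i$. Halving $\alpha_i$ there offsets a halved budget.
- **Uploads should follow a cube-root law.** For a given total $\sum_iK_i$, and ignoring rounding, the denominator is smallest when $K_i\propto\alpha_i^{2/3}(L_i-\mu_i)^{1/3}$.

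## 4 EXAMPLES

We now solve the program for two standard schedules. Define $\omega>0$ by $\cosh\omega=(\kappa+1)/(\kappa-1)$.

**Theorem 3 (synchronous rounds).** *For balanced weights and $N$ synchronous rounds, $\operatorname{Err}=1/\cosh(N\omega)$.*

This is the classical Chebyshev error for quadratics. Here it holds for all admissible losses.

**Theorem 4 (the best fixed schedule).** *Let all weights be equal, and let $\sigma>0$ solve*

$$\frac{\sinh(n\sigma)}{n\sinh\sigma}=\frac{\kappa+1}{\kappa-1}.$$

*As $K\to\infty$, the smallest minimax error among schedules with $K$ jobs is $e^{-(\sigma+o(1))K}$. Round robin, with one client per slot and no delays, attains this rate.*

The table lists the asymptotic number of uploads per client needed to divide the distance by $e$. It assumes equal weights and keeps the leading term as $\kappa\to\infty$.

| Method | Uploads per client |
|---|---|
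| Distributed gradient descent with stepsize $1/L$ | $\kappa$ |
| Best method using a first-order oracle for $\tilde f$ (Taylor and Drori, 2023) | $\sqrt\kappa$ |
| Best synchronous protocol (Theorem 3) | $\sqrt\kappa/2$ |
| Best protocol on the best fixed schedule (Theorem 4) | $\sqrt{(1-n^{-2})\kappa/12}$ |

# APPENDIX

## A BASIC FACTS AND NOTATION

**(F1) Co-coercivity.** If $h$ is convex and Δ-smooth, then $\langle\nabla h(u)-\nabla h(u'),u-u'\rangle\ge\|\nabla h(u)-\nabla h(u')\|^2/\Delta$.

**(F2) Conic duality** (Ben-Tal and Nemirovski, 2001). If a semidefinite minimization problem is strictly feasible and bounded below, then its dual attains its optimum and the two values agree.

**(F3) Conditioning.** If $\xi_1,\dots,\xi_M$ are independent and $A$ is an event of probability $p>0$, then

$$\sum_j\operatorname{KL}\big(\operatorname{law}(\xi_j\mid A)\,\|\,\operatorname{law}(\xi_j)\big)\le\ln(1/p).$$

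We also use Pinsker's inequality $\|P-P'\|_1\le\sqrt{2\operatorname{KL}(P\|P')}$.

**(F4)** The function $\sinh^2$ is even and convex, and $\sinh^2(ay)\le a^2\sinh^2y$ for $0\le a\le1$.

**(F5) Every tuple of convex $\Delta_i$-smooth functions $h_i$ comes from admissible losses.** Put $\tilde f_i=nh_i+\frac12\alpha_i^2\mu_i\|\cdot\|^2$ and let $x_i$ be its minimizer. Then $f_i(y)=\tilde f_i(x_i+(y-x_i)/\alpha_i)$ is admissible, is minimized at $x_i$, and satisfies $f_i\circ T_i=\tilde f_i$.

**Lemma 1.** *Suppose that (1) holds for a job $e$ of client $i$ with $\delta_e>0$. Then $a,a''>0$, $B_e\succeq\rho_e(\ell_e^+)^2$, and $\rho_e(\ell_e^-)^2-\rho_e(\ell_e^+)^2=\delta_eq_i$.*

*Proof.* We have $q_i=-Y_ig_i$, which gives the identity. Let $r=\sqrt{aa''}$. By (1), $|a'|\le r$ and $|a'-\delta_e/2|\le r$. Hence $|a'-\delta_e/4|\le r-\delta_e/4$, and in particular $r>0$. Therefore

$$B_e-\rho_e(\ell_e^+)^2=(r-\delta_e/4)\big(Y_i^2/\eta_e+\eta_eg_i^2\big)+2(a'-\delta_e/4)Y_ig_i\succeq0.\qquad\square$$

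**Lemma 2.** *Suppose that (1) and (2) hold. Fix a slot $t$, a Euclidean space $E$, and an orthogonal projection $\Pi_e$ on $E$ for each job running in slot $t$. Then for all $g\in E^n$,*

$$Q_{\lambda^{t-1}}(g)+\sum_{e\text{ running}}\delta_e\,q_{i_e}(\Pi_eg)\ge0 .$$

*In particular, $Q_\lambda\succeq0$ whenever $\lambda_i\in\{\lambda_i^{t-1},\lambda_i^t\}$ for every $i$.*

*Proof.* Since $B_e(g)=B_e(\Pi_eg)+B_e(g-\Pi_eg)$, the left side equals

$$\Big(Q_{\lambda^{t-1}}-\sum_eB_e\Big)(g)+\sum_e\Big[B_e(g-\Pi_eg)+(B_e+\delta_eq_{i_e})(\Pi_eg)\Big].$$

Every term is nonnegative. For the last claim, take each $\Pi_e$ to be $0$ or the identity. ∎

## B PROOFS FOR SECTIONS 2 AND 3

### B.1 Proof of Proposition 1

Since $\sum_ig_i=-\mu X$, for every real $m$ we have

$$Q_\lambda=(1+\mu m)X^2+\sum_i\Big[\frac{\lambda_i}{\Delta_i}g_i^2+(m-\lambda_i)g_iX\Big].\tag{6}$$

(a) When $X=0$ we have $Q_\lambda\ge0$. So it suffices to show that the minimum of $Q_\lambda$ on $\{X=1\}$ is $\Phi(\lambda)$.

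Suppose that all $\lambda_i>0$, and take

$$m=m(\lambda):=\frac{L+\mu}{\sum_i\Delta_i/\lambda_i}.$$

With $X=1$, the $i$-th bracket in (6) is minimized by $g_i=\frac{\Delta_i}2(1-m/\lambda_i)$. These values sum to $-\mu$, so they are consistent with $X=1$. The minimum is therefore

$$1+\mu m-\sum_i\Delta_i\frac{(m-\lambda_i)^2}{4\lambda_i}=1+m\Big[\mu-\sum_i\Delta_i\sinh^2\Big(\frac12\ln\frac m{\lambda_i}\Big)\Big].\tag{7}$$

Expanding the left side gives $\Phi(\lambda)$.

If some $\lambda_j=0$, then $g_j$ absorbs the constraint $X=1$. Minimizing over the other coordinates gives $1-\frac14\sum_i\Delta_i\lambda_i=\Phi(\lambda)$.

(b) By Lemma 2 and part (a), a plan of value $G$ gives such a sequence with $\Phi(\lambda^N)\ge G$.

Conversely, take such a sequence. For the job $e$ in slot $t$, let $\delta_e$ be the increment at step $t$. Let $B_e$ be the minimum of $Q_{\lambda^{t-1}}$ over all $g$ with $(g_{i_t},X)$ fixed. Then $0\preceq B_e\preceq Q_{\lambda^{t-1}}$. Moreover, $B_e+\delta_eq_{i_t}$ is the same partial minimum of $Q_{\lambda^t}\succeq0$. This is a plan of value $\Phi(\lambda^N)$. ∎

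### B.2 Proof of Proposition 2

Regard an $n\times n$ matrix $Z\succeq0$ as the Gram matrix of a tuple $g$. Let $Z|_i$ be the resulting $2\times2$ Gram matrix of $(g_i,X(g))$.

Attach multipliers $Z_e^-,Z_e^+\succeq0$ to the two conditions in (1), $Z_t\succeq0$ to (2), and $Z_{N+1}\succeq0$ to (3). Collecting the coefficients of $G$, $B_e$ and $\delta_e$ in the Lagrangian gives the dual problem

$$\begin{aligned}\text{minimize}\quad&\sum_{t=1}^{N+1}\langle Z_t,X^2\rangle\\ \text{subject to}\quad&\langle Z_{N+1},X^2\rangle=1,\\ &Z_e^-+Z_e^+=\sum_{t=s_e}^{t_e}Z_t|_{i_e}\quad\text{for all }e,\\ &\langle Z_e^+,q_{i_e}\rangle+\sum_{t>t_e}\langle Z_t,q_{i_e}\rangle\le0\quad\text{for all }e.\end{aligned}$$

This problem is bounded below by $1$. It is also strictly feasible, as we now check.

Fix $Z\succ0$ with $\langle Z,X^2\rangle=1$. Since $n\ge2$, the linear forms $g_i$ and $X$ are independent, so $Z|_i\succ0$. Since $q_i$ is indefinite, there is $\hat Z_i$ with $0\prec\hat Z_i\prec Z|_i$ and $\langle\hat Z_i,q_i\rangle<0$. Take $Z_t=A^{N+1-t}Z$ and $Z_e^+=A^{N+1-t_e}\hat Z_{i_e}$, and define $Z_e^-\succ0$ by the equality constraint. For large $A$, all inequalities are strict.

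By (F2), Γ is finite, is attained, and equals the dual infimum.

Now take a dual feasible point of value below $G$. Realize $Z_t$ by $n$ vectors in $E_t=\mathbb R^{n+4}$, and let $g$ be the direct sum of these tuples. Then $\|X(g)\|^2<G$ and $\|\Pi_{E_{N+1}}X(g)\|=1$.

Fix a job $e$ and let $E_e=E_{s_e}\oplus\dots\oplus E_{t_e}$. Realize $Z_e^-$ and $Z_e^+$ by pairs of vectors in two orthogonal planes of $E_e$. The sum of the two pairs has the same Gram matrix as the projection of $(g_{i_e},X(g))$ onto $E_e$. So an orthogonal map of $E_e$ carries the former to the latter.

Let $F_e$ be the sum of $\bigoplus_{t<s_e}E_t$ and the image of the first plane. The last dual constraint is then exactly the inequality in (4). ∎

### B.3 Proof of Theorem 1, parts (i) and (iii)

We analyze Algorithm 1 for any plan of value $G$.

**The form $P$ is always positive semidefinite.** Once all jobs of slot $t$ have started, Lemma 1 gives $P=Q_{\lambda^{t-1}}-\sum_{e\text{ running}}\rho_e(\ell_e^+)^2$. This is positive semidefinite by Lemma 1 and (2). At other moments of the slot, $P$ is larger. At the end, $P=Q_{\lambda^N}$.

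**The map $z_e\mapsto w_e$ is nonexpansive.** Write $v=\nabla h_i(u_e)$ and $y=u_e-v/\Delta_i$. Optimality of $u_e$ gives $z_e=y+\eta_ev$ and $w_e=y-\eta_ev$. For two inputs, (F1) says that $\langle v-v',y-y'\rangle\ge0$. Hence $\|w_e-w_e'\|\le\|z_e-z_e'\|$.

The input $\ell_e^+(g_*)$ produces $u_e=x_*$ and the output $\ell_e^-(g_*)$. Therefore

$$\|\ell_e^-(g_*)-w_e\|\le\|\ell_e^+(g_*)-z_e\|.\tag{8}$$

**A potential function.** Define

$$\Psi=P(g_*-\hat g)+\sum_{e\text{ started, not delivered}}\rho_e\|\ell_e^+(g_*)-z_e\|^2 .$$

Initially $\Psi=\|x_*\|^2$. Step 1 leaves Ψ unchanged, because $\ell_e^+(g_*)-z_e=\ell_e^+(g_*-\hat g)$.

The function minimized in step 3 is a nonnegative quadratic whose quadratic part is the new $P$. It therefore has a minimizer, and

$$P_{\rm new}(g_*-\hat g_{\rm new})\le P(g_*-\hat g)+\rho_e\|\ell_e^-(g_*)-w_e\|^2 .$$

By (8), step 3 does not increase Ψ. At the end, (3) gives $G\|x_*-\hat x\|^2\le\Psi\le\|x_*\|^2$. This proves (i).

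**Rounding.** Suppose that each $w_e$ is perturbed by at most $\zeta D$. By the triangle inequality, its delivery increases $\sqrt\Psi$ by at most $\sqrt{\rho_e}\,\zeta D$. A small ζ, independent of $d$, therefore gives the error in (iii).

It remains to bound the norms of the uploads. We have $\|\nabla h_i(0)\|\le\alpha_i^2L_i\|x_i\|/n=O(D)$. The client map is nonexpansive and sends $(\eta_e-1/\Delta_i)\nabla h_i(0)$ to $-(\eta_e+1/\Delta_i)\nabla h_i(0)$. The server's updates are linear, with scalar coefficients that do not depend on $d$. By induction, all uploads have norm $O(D)$. A $\zeta D$-net of the corresponding ball has $e^{O(d)}$ points. ∎

### B.4 Proof of Theorem 1, part (ii)

We take $D=1$. The general case follows on replacing $h_i$ by $D^2h_i(\cdot/D)$.

By Proposition 2 and rescaling, there is a chain for which $\bar x=X(g)$ and $\bar x'=\Pi_{E_{N+1}}\bar x$ satisfy $\|\bar x\|<1$ and $\|\bar x'\|>(1-\epsilon)\Gamma^{-1/2}$. Choose $\zeta>0$ so small that $\xi=2\sqrt{n\zeta/\mu}$ obeys

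$$\|\bar x\|+2\xi\le1,\qquad\|\bar x'\|-2\xi\ge(1-\epsilon)\Gamma^{-1/2}.\tag{9}$$

The chain and ζ are now fixed, and all limits are taken as $d\to\infty$.

**Step 1: random losses.** Let client $i$ have $K_i$ jobs. By (4), their subspaces are nested in time order: $F_{i,1}\subseteq\dots\subseteq F_{i,K_i}$. Put $F_{i,0}=\{0\}$ and $F_{i,K_i+1}=E$. For $0\le k\le K_i$, let $g_{i,k}$ be the projection of $g_i$ onto $F_{i,k+1}\cap F_{i,k}^\perp$. Define

$$v_i=\sum_{k\ge1}g_{i,k},\qquad y_i=\bar x-v_i/\Delta_i,\qquad\beta_i=\langle v_i,y_i\rangle .$$

The inequality in (4) says that

$$\Big\langle\sum_{l\ge k}g_{i,l},\,y_i\Big\rangle\ge0\qquad(1\le k\le K_i).\tag{10}$$

In particular $\beta_i\ge0$.

Let $U:E\to\mathbb R^d$ have independent $N(0,1/d)$ entries in an orthonormal basis. Its restrictions to orthogonal subspaces are independent, and $U^\top U\to I$ in probability. Let $M=\lceil e^{2cd}\rceil$, with $c$ chosen in Step 2.

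Give client $i$ a complete $M$-ary tree of depth $K_i$, and choose a uniformly random root-to-leaf path in it, called the *planted path*. Label the vertex of this path at depth $k\ge1$ with $Ug_{i,k}$. Label every other vertex at depth $k$ with an independent $N(0,\|g_{i,k}\|^2I/d)$ vector. The paths and these other labels are independent across clients and independent of $U$.

The *input* $I_i$ of client $i$ consists of $Ug_{i,0}$ and the labelled tree, with the planted path unmarked. For a root-to-leaf path π, let $a_\pi$ be the sum of its labels. Define

$$C_i=\{y:\langle a_\pi,y\rangle\le\beta_i+\zeta\ \text{ for all }\pi\},\qquad h_i(u)=\langle Ug_{i,0},u\rangle+\frac{\Delta_i}2\operatorname{dist}(u,C_i)^2 .$$

The set $C_i$ is closed, is convex and contains $0$. So $h_i$ is convex and $\Delta_i$-smooth, and (F5) turns it into an admissible loss determined by $I_i$.

**Step 2: the minimizer is close to $U\bar x$.** We first show that $Uy_i\in C_i$ with probability tending to one. For the planted path, $\langle Uv_i,Uy_i\rangle\to\beta_i$.

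Suppose that π first differs from the planted path at depth $k$. Then $a_\pi=U\sum_{1\le l<k}g_{i,l}+\chi$, where χ is a centred Gaussian vector, independent of $U$, with covariance at most $\|g_i\|^2I/d$. By (10), the first summand contributes at most $\beta_i+o(1)$ to $\langle a_\pi,Uy_i\rangle$.

Given $U$ with $\|U\|\le2$, we have $\langle\chi,Uy_i\rangle>\zeta/2$ with probability at most $e^{-c_1d}$, for some $c_1>0$ independent of $d$. There are at most $nM^N$ paths in total. Taking $c=c_1/(4N)$, a union bound proves the claim.

On this event,

$$\tfrac{\Delta_i}2\operatorname{dist}(U\bar x,C_i)^2\le\tfrac{\Delta_i}2\|U\bar x-Uy_i\|^2=\frac{\|Uv_i\|^2}{2\Delta_i}.$$

Next, every $y\in C_i$ satisfies $\langle Uv_i,y\rangle\le\beta_i+\zeta$, and $\beta_i=\langle v_i,\bar x\rangle-\|v_i\|^2/\Delta_i$. So for all $u\in\mathbb R^d$ and $y\in C_i$,

$$\tfrac{\Delta_i}2\|u-y\|^2\ge\langle Uv_i,u-y\rangle-\frac{\|Uv_i\|^2}{2\Delta_i}\ge\langle Uv_i,u-U\bar x\rangle+\frac{\|Uv_i\|^2}{2\Delta_i}-\zeta-o(1),$$

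uniformly in $u$ and $y$. Combining the last two displays gives

$$h_i(u)\ge h_i(U\bar x)+\langle Ug_i,u-U\bar x\rangle-\zeta-o(1).$$

We sum over $i$ and use $\sum_ig_i=-\mu\bar x$ to obtain

$$\tilde f(u)\ge\tilde f(U\bar x)+\tfrac\mu2\|u-U\bar x\|^2-n\zeta-o(1).$$

Taking $u=x_*$ shows that $\|x_*-U\bar x\|\le\xi$ with probability tending to one. By (9), $\|x_*\|\le1$ with probability tending to one.

Finally, $\nabla h_i(0)=Ug_{i,0}$, so $\|x_i\|\le n\|Ug_{i,0}\|/(\alpha_i^2\mu_i)$. When $\|U\|\le2$, this is at most a constant $R$.

**Step 3: the messages reveal almost nothing about the last layer.** Fix the coins of the protocol. Let $e$ be the $k$-th job of client $i$, and split the planted data of this client into two parts.

- The *visible part* $O_e$ consists of $Ug_{i,0}$ and the planted vertices and labels at depths $1,\dots,k-1$. Its vectors depend on $U$ only through $F_e$.
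- The *hidden part* $H_e$ consists of the planted vertices and labels at depths $k,\dots,K_i$. Its vectors depend on $U$ only through $F_e^\perp$.

Let τ be a possible list of messages delivered before slot $s_e$. It includes all earlier messages of client $i$. Let $A(\tau,a)$ be the set of inputs on which client $i$ sends its messages as listed in τ and then sends $a$ in job $e$. For fixed τ, define

$$\nu(a)=\mathbb P\big(I_i\in A(\tau,a)\mid O_e\big),\qquad\nu_H(a)=\mathbb P\big(I_i\in A(\tau,a)\mid O_e,H_e\big),\qquad p=\sum_a\nu(a).$$

*Two executions.* Generate the messages in order of delivery. Given $U$ and the planted paths, the inputs are independent. They remain independent given the earlier messages, because each message restricts only its sender's input. Hence the real execution can be generated by drawing the message of job $e$ with probabilities proportional to $\nu_H$.

Define the *ideal execution* by drawing it with probabilities proportional to ν instead, and sending a fixed message if $p=0$.

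By induction, an ideal message delivered by slot $t$ depends only on auxiliary randomness and on the visible parts of jobs delivered by slot $t$. By (4), these involve $U$ only through $E_1\oplus\dots\oplus E_t$. Consequently, in the ideal execution:

- $H_e$ is independent of $(\tau,O_e)$;
- the output $\hat x$ and the vector $U(\bar x-\bar x')$ are jointly independent of $U\bar x'$.

*Comparing one message.* Fix τ and $O_e$. The labels $Ug_{i,l}$ with $l\ge k$ are independent of each other and of $O_e$, and they have the same laws as the other labels at their depths. So $I_i$ is independent of the hidden vertices. Also, the $M$ labelled subtrees rooted at the children of the planted vertex at depth $k-1$ are independent.

After conditioning on $I_i\in A(\tau,a)$, the hidden path is still uniform and independent of the labels. It lies in a uniformly random one of these $M$ subtrees. By (F3) and data processing, the conditional law of $H_e$ has divergence at most $M^{-1}\ln(1/\nu(a))$ from its original law. Its density with respect to that law is $\nu_H(a)/\nu(a)$. Pinsker's inequality gives

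$$\mathbb E_{H_e}|\nu_H(a)-\nu(a)|\le\nu(a)\sqrt{2M^{-1}\ln(1/\nu(a))}.$$

The total variation distance between the normalized versions of $\nu_H$ and ν is at most $\|\nu_H-\nu\|_1/p$. There are at most $2^b$ messages. By Jensen's inequality, the mean of this distance over $H_e$ is therefore at most

$$\sqrt{2M^{-1}\big(b+\ln(1/p)\big)}.\tag{11}$$

*Coupling.* Call job $e$ *rare* if $p<2^{-b|\mathcal S|}/M$. A list τ can occur only if $I_i\in\bigcup_aA(\tau,a)$, and there are at most $2^{b|\mathcal S|}$ lists. So a given job is rare in the real execution with probability at most $1/M$.

Run both executions with the same $U$ and the same planted paths, and couple each message maximally while they agree. A first disagreement at a rare job is controlled by the real execution. A first disagreement at any other job is controlled by (11), because $H_e$ is independent of $(\tau,O_e)$ in the ideal execution. The executions therefore differ with probability at most

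$$|\mathcal S|\left(\frac1M+\sqrt{\frac{2\big(b(|\mathcal S|+1)+\ln M\big)}M}\right).$$

Since $b\le\sqrt M$, this tends to zero uniformly over protocols.

**Step 4: conclusion.** In the ideal execution, $U\bar x'\sim N(0,\|\bar x'\|^2I/d)$ is independent of $\hat x-U(\bar x-\bar x')$. Projecting orthogonally to the latter vector shows that $\|\hat x-U\bar x\|\ge\|\bar x'\|-\xi$ with probability tending to one. By Step 3, the same holds in the real execution.

Together with Step 2 and (9), this shows that, with probability tending to one, the losses obey both distance bounds and

$$\|\hat x-x_*\|\ge\|\bar x'\|-2\xi\ge(1-\epsilon)\Gamma^{-1/2}.$$

This probability is taken over the losses and the coins. Once it exceeds $1-\epsilon$, some fixed choice of losses has the required property. ∎

### B.5 Proof of Theorem 2

At $\theta_t=\theta_{t-1}$, the left side of (5) is $0$ for $t=2$. For $t>2$ it is at most $\mu/8$, because $p_i(t-1)\le p_i(t)\le t-1$. It increases to infinity with $\theta_t$, so $\theta_t$ is well defined.

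**The plan.** Put $m_t=(4/W)e^{2\theta_t}$. For the first job of client $i$, take $\delta_e=m_1$ and $B_e=(\Delta_i/W)X^2$. Then $B_e+\delta_eq_i=(\Delta_iX-2g_i)^2/(W\Delta_i)$, and (2) holds in slot $1$.

For a later job of client $i$ starting in slot $s$, write $\lambda=\lambda_i^{s-1}$ and take

$$\delta_e=m_s-\lambda,\qquad B_e=\frac{\lambda}{2\Delta_i}g_i^2+\frac{\Delta_i\delta_e^2}{2\lambda}X^2 .$$

By induction $\lambda_i^{t-1}=m_{p_i(t)}$, so $\delta_e\ge0$. Condition (1) holds because $B_e\ge\delta_e|g_iX|$.

For $2\le t\le N+1$, apply (6) with $m=m_t$ and $\lambda_i=\lambda_i^{t-1}$. If client $i$ is running job $e$, then $\delta_e\le m_t-\lambda_i$. Its bracket in (6) minus $B_e$ is then

$$\frac{\lambda_i}{2\Delta_i}g_i^2+(m_t-\lambda_i)g_iX-\frac{\Delta_i\delta_e^2}{2\lambda_i}X^2\ \succeq\ -\Delta_i\frac{(m_t-\lambda_i)^2}{\lambda_i}X^2 .$$

The bracket of an idle client obeys the same bound. Since $(m_t-\lambda_i)^2/\lambda_i=4m_t\sinh^2(\theta_t-\theta_{p_i(t)})$, equation (5) gives

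$$Q_{\lambda^{t-1}}-\sum_{e\text{ running}}B_e\ \succeq\ \frac{\mu m_t}2X^2\ \succeq\ \frac{e^{2\theta_t}}\kappa X^2.$$

So the plan has value $e^{2\theta_{N+1}}/\kappa$, and Section B.3 gives the upper bound. This argument used only that $\theta_t$ is nondecreasing and that (5) holds with "$\le$".

**The converse.** Take an optimal plan. For $\lambda\ge0$, let $\lambda'=\lambda+\mu^{-1}(1,\dots,1)$. Since $\sum_iq_i=\mu X^2+\sum_ig_i^2/\Delta_i$, we have $Q_{\lambda'}\succeq Q_\lambda+X^2$. Put

$$u_i(\lambda)=\tfrac12\ln(\mu\lambda_i'),\qquad v(\lambda)=\tfrac12\ln\big(\mu\,m(\lambda')\big).$$

If $Q_\lambda\succeq0$, then $\Phi(\lambda')\ge1$, and (7) gives

$$\sum_i\Delta_i\sinh^2\big(u_i(\lambda)-v(\lambda)\big)\le\mu.\tag{12}$$

Let $u_{i,t}=u_i(\lambda^t)$, let $v_t=v(\lambda^t)$ for $t\ge1$, and let $v_0=0$. Then $v_t$ is nondecreasing, and (12) holds for $(u_{\cdot,t},v_t)$ at every $t\ge0$. Write $j_t=v_t-v_{t-1}$ and $T=v_N$. By (3) and (7), $\Gamma\le e^{2T}$. It remains to prove that $T\le768\,\theta_{N+1}$.

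*The increments $j_t$ are small.* Since the weights are balanced, the clients can be split into two groups, each of weight at least $W/3$. Let λ agree with $\lambda^{t-1}$ on the first group and with $\lambda^t$ on the second. By Lemma 2, $Q_\lambda\succeq0$. We add (12) for $\lambda^{t-1}$, λ and $\lambda^t$, and use (F4):

$$3\mu\ge\frac{2W}3\Big[\sinh^2\frac{v(\lambda)-v_{t-1}}2+\sinh^2\frac{v_t-v(\lambda)}2\Big]\ge\frac{4W}3\sinh^2\frac{j_t}4\ge3W\sinh^2\frac{j_t}6 .$$

Thus $j_t\le J$, where $J>0$ is defined by $\sinh^2(J/6)=\mu/W$.

*Progress between deliveries is small on average.* Let $1=t_1<t_2<\dots$ be the delivery slots of client $i$. They divide $\{1,\dots,N\}$ into intervals $\mathcal I_{i,k}$, where $\mathcal I_{i,k}$ starts at $t_k$. On each interval, $u_{i,t}$ is constant. Put $r_{i,k}=\sum_{t\in\mathcal I_{i,k}}j_t$, so that $\sum_kr_{i,k}=T$. Consider one such $r=r_{i,k}$.

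- If $r<4J$, then $r\sinh^2(r/24)\le r\mu/W$.
- If $r\ge4J$, the slots of $\mathcal I_{i,k}$ with $|v_t-u_{i,t}|<r/8$ have total increment at most $r/4+J\le r/2$. Hence
$$\sum_{t\in\mathcal I_{i,k}}j_t\sinh^2(u_{i,t}-v_t)\ge\frac r2\sinh^2\frac r8\ge r\sinh^2\frac r{24}.$$

Summing over intervals and clients, and using (12), we obtain

$$\sum_i\Delta_i\sum_kr_{i,k}\sinh^2(r_{i,k}/24)\le2\mu T.\tag{13}$$

*Comparison with $\theta_t$.* We use a discrete form of F. Riesz's rising sun argument. Let $\Lambda_t=v_t-384\,\theta_{t+1}$, so that $\Lambda_0=0$. Call $t\ge1$ a *record* if $\Lambda_t>\Lambda_{t'}$ for all $t'<t$. The running maximum of Λ grows only at records, and by at most $j_t$. Therefore

$$\sum_{t\text{ a record}}j_t\ge T-384\,\theta_{N+1}.$$

Let $t\in\mathcal I_{i,k}$ be a record. Then $p=p_i(t+1)\le t$ is the starting slot of the $k$-th job of client $i$. This job starts after the previous one is delivered. With $r_{i,0}=0$, the record property gives

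$$0\le\theta_{t+1}-\theta_p\le\frac{v_t-v_{p-1}}{384}\le\frac{r_{i,k-1}+r_{i,k}}{384}.$$

We multiply (5) at time $t+1$ by $j_t$ and sum over the records:

$$\frac\mu8\big(T-384\,\theta_{N+1}\big)\le\sum_i\Delta_i\sum_kr_{i,k}\sinh^2\frac{r_{i,k-1}+r_{i,k}}{384}\le2\sum_i\Delta_i\sum_kr_{i,k}\sinh^2\frac{r_{i,k}}{192}\le\frac{\mu T}{16}.$$

The middle step replaces $r_{i,k-1}$ and $r_{i,k}$ by the larger of the two. The last step uses (F4) and (13). Hence $T\le768\,\theta_{N+1}$. ∎

### B.6 Proof of Corollary 1

The defining equation reads $\sum_i\Delta_i\sinh^2(\Theta/K_i)=\mu/8$.

For the lower bound, note that $r\mapsto r\sinh^2(r/24)$ is convex on $[0,\infty)$ and vanishes at $0$. Jensen's inequality in (13) gives $\sum_i\Delta_i\sinh^2(T/(24K_i))\le2\mu$. By (F4), $\sum_i\Delta_i\sinh^2(T/(96K_i))\le\mu/8$. Thus $T\le96\,\Theta$, and $\operatorname{Err}\ge e^{-T}$.

For the upper bound, list the distinct numbers $k\Theta/K_i$, for $i\le n$ and $0\le k<K_i$, as $0=\theta_1<\dots<\theta_N$. Put $\theta_{N+1}=\Theta$. For $t\le N$, give client $i$ the job $(i,t,t)$ whenever $\theta_t$ is a multiple of $\Theta/K_i$. Then $\theta_t-\theta_{p_i(t)}\le\Theta/K_i$, so (5) holds with "$\le$". The plan of Section B.5 applies. ∎

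## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 3

Note that $\cosh\omega=1+2\mu/W$ and $\sinh^2\omega=4\mu L/W^2$. The numbers $\bar r_t=2\sinh(t\omega)/(\sqrt W\sinh\omega)$ satisfy the following with equality:

$$r_t^2+r_{t-1}^2-2r_tr_{t-1}\cosh\omega\le4/W.\tag{14}$$

**A plan.** Take $\lambda_i^t=\bar r_t^2$. For $e=(i,t,t)$, put

$$B_e=\frac1{\Delta_i}\Big(\bar r_{t-1}g_i+\frac{\Delta_i}2(\bar r_t-\bar r_{t-1})X\Big)^2,\quad\text{so that}\quad B_e+\delta_eq_i=\frac1{\Delta_i}\Big(\bar r_tg_i-\frac{\Delta_i}2(\bar r_t-\bar r_{t-1})X\Big)^2.$$

By (6) with $m=\bar r_t\bar r_{t-1}$, and equality in (14), condition (2) holds with equality. The plan has value $\Phi(\lambda^N)=1+\frac W4\bar r_N^2\sinh^2\omega=\cosh^2(N\omega)$.

**Optimality.** Take any plan and define $r_t\ge0$ by $Wr_t^2=\sum_i\Delta_i\lambda_i^t$. We show that (14) holds.

Balanced weights are the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $a,a_1,\dots,a_n\in\mathbb R^3$ with $a_i\perp a$ and $\sum_i\Delta_ia_i=0$. For $p\in[0,1]$, let $\Pi_i$ be the projection onto $\sqrt p\,a+\sqrt{1-p}\,a_i$. Then $\|\Pi_ia\|^2=p$ and $\sum_i\Delta_i\Pi_ia=Wpa$.

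Choose real numbers $\beta,\beta'$ with $p\beta+(1-p)\beta'=\cosh\omega$, and set

$$g_i=\frac{\Delta_i}2\big(a-\beta\,\Pi_ia-\beta'(I-\Pi_i)a\big).$$

Then $X(g)=a$. Lemma 2 with the projections $I-\Pi_i$ gives

$$\frac4W+r_{t-1}^2\,p\,(\beta^2-1)+r_t^2(1-p)(\beta'^2-1)\ge0 .$$

There are three cases.

- If $r_t\le r_{t-1}\cosh\omega$, then the left side of (14) is nonpositive, since $r_t\ge r_{t-1}$.
- If $r_t>r_{t-1}\cosh\omega>0$, take $\beta=1/\beta'=r_t/r_{t-1}$. The corresponding $p$ lies in $[0,1]$ and satisfies $pr_t^2+(1-p)r_{t-1}^2=r_tr_{t-1}\cosh\omega$. The last display becomes (14).
- If $r_{t-1}=0$, take $\beta'=0$ and let $p\downarrow0$. This again gives (14).

Inequality (14) implies $r_t\le r_{t-1}\cosh\omega+(r_{t-1}^2\sinh^2\omega+4/W)^{1/2}$. The right side increases with $r_{t-1}$, so $r_N\le\bar r_N$ by induction. Finally, we evaluate (3) at $g_i=-\mu\Delta_i/W$ to get

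$$G\le1+\tfrac W4r_N^2\sinh^2\omega\le\cosh^2(N\omega).\qquad\square$$

### C.2 Proof of Theorem 4

For equal weights,

$$\Phi(\lambda)=1+\frac W4\big(\operatorname{HM}(\lambda)\cosh^2\omega-\operatorname{AM}(\lambda)\big),$$

where AM and HM denote the arithmetic and harmonic means. Their ratio is $\operatorname{AM}/\operatorname{HM}=n^{-2}\sum_{i,j}\cosh(\ln\lambda_i-\ln\lambda_j)$. For a geometric progression with ratio $e^{2s}$, it equals

$$\psi(s)=\frac1{n^2}\sum_{i,j}\cosh\big(2s(i-j)\big)=\Big(\frac{\sinh(ns)}{n\sinh s}\Big)^2 .$$

The function ψ is strictly increasing for $s>0$, and $\psi(\sigma)=\cosh^2\omega$.

**Round robin.** Fix $0<s<\sigma$. Let the $t$-th job raise its client's coordinate to $\zeta e^{2st}$. For small $\zeta>0$, we have $\Phi(\lambda^t)\ge0$ when $t<n$. For $t\ge n$, the coordinates form a geometric progression, so $\Phi(\lambda^t)=1+c_se^{2st}$ with $c_s>0$. Proposition 1 gives $\liminf_KK^{-1}\ln\Gamma\ge2s$. Now let $s\uparrow\sigma$.

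**All schedules.** Take any schedule with $K$ jobs and an optimal plan. Add the $\delta_e$ one at a time in order of delivery. By Lemma 2, this gives a sequence $0=\lambda^0\le\dots\le\lambda^K$ that changes one coordinate per step, with $\Phi(\lambda^t)\ge0$ and $\Phi(\lambda^K)\ge\Gamma$. Let $\lambda_{(1)}^t\le\dots\le\lambda_{(n)}^t$ be the sorted coordinates. Then

$$\lambda_{(j)}^{t+1}\le\lambda_{(j+1)}^t\ \ (j<n),\qquad\lambda_{(n)}^t\le\frac{4n}W+n^2\lambda_{(1)}^t\cosh^2\omega,\qquad\Gamma\le1+\frac{Wn}4\lambda_{(1)}^K\cosh^2\omega.\tag{15}$$

The first inequality holds because only one coordinate changes. The other two follow from $\operatorname{HM}\le n\lambda_{(1)}$ and $\operatorname{AM}\ge\lambda_{(n)}/n$.

Fix $A>0$, and let $C_A$ denote constants independent of $K$ and of the schedule. If $\lambda_{(1)}^K<A$, then $\Gamma\le C_A$.

Otherwise, let $t_0$ be the first step with $\lambda_{(1)}^{t_0}\ge A$. By (15), all coordinates of $\lambda^{t_0}$ are at most $C_A$. For $t\ge t_0$, put $u_j^t=\ln\lambda_{(j)}^t$. The condition $\Phi(\lambda^t)\ge0$ gives

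$$\frac1{n^2}\sum_{i,j}\cosh(u_i^t-u_j^t)\le\cosh^2\omega+\frac4{WA}.\tag{16}$$

By (15), for each $j<n$,

$$\sum_{t=t_0}^{K-1}(u_{j+1}^t-u_j^t)\ge u_j^K-u_j^{t_0}\ge\ln\Gamma-C_A .$$

Put $s=(\ln\Gamma-C_A)/(2K)$. If $s>0$, then $t_0<K$, and every gap $u_{j+1}^t-u_j^t$ has average at least $2s$ over $t_0\le t<K$. Averaging (16) and applying Jensen's inequality gives $\psi(s)\le\cosh^2\omega+4/(WA)$.

We let $K\to\infty$ and then $A\to\infty$. This yields $\limsup_K\sup_{|\mathcal S|=K}K^{-1}\ln\Gamma(\mathcal S)\le2\sigma$. ∎
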